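\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{The Lion, a Longest Segment and the Fixed Point Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L\'opez-Acedo, Nicolae and Pi\k{a}tek showed that three properties of a closed, strongly convex set in a complete, locally compact, uniquely geodesic space are equivalent: compactness, the fixed point property, and the victory of the lion in a discrete pursuit game. We give a shorter proof, in which the game is settled by one extremal choice and one round of play. The simplification is partial in one respect. We derive the fixed point property from Brouwer's theorem for compact domains that are finite-dimensional or locally convex, but for general compact domains we still cite Cauty's theorem, as the original proof does. We show that this general case contains Schauder's fixed point problem for the space $L_0$.
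\end{abstract}

{\small {\sl Keywords}: Uniquely geodesic space, strong convexity, simple pursuit, fixed point property.}

\section{Introduction}

Rado's question whether a lion can catch an equally fast man in a circular arena \cite{Li86} has many descendants. In one of the plainest, time is discrete and the lion always heads straight for the man, so that the outcome reflects only the geometry of the arena.

Let $A$ be a convex subset of a uniquely geodesic space, and fix $D>0$ and starting points $L_0,M_0\in A$. Given the positions $L_i$ and $M_i$, the lion advances along the segment $[L_i,M_i]$ by the distance $\min\{D,d(L_i,M_i)\}$ and arrives at $L_{i+1}$. The man chooses any $M_{i+1}\in A$ with $d(M_i,M_{i+1})\le D$. The lion \emph{wins} this Lion-Man game if $d(L_{i+1},M_i)\to0$.

Alexander, Bishop and Ghrist \cite{ABG10} related this game to compactness in CAT$(0)$ spaces, and Ba\v{c}\'ak \cite{Ba12} found an unbounded CAT$(0)$ space in which the lion nevertheless always wins. Much earlier, Klee \cite{Kl55} had characterized compactness of convex sets in linear spaces through the \emph{fixed point property}, which asks that every continuous self-map have a fixed point. L\'opez-Acedo, Nicolae and Pi\k{a}tek joined the two themes.

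\begin{theorem}[{\cite[Theorem 1.1]{LNP}}]\label{main}
Let $X$ be a complete, locally compact, uniquely geodesic space, and let $A\subseteq X$ be nonempty, closed and strongly convex. The following conditions are equivalent:
\begin{itemize}
\item[(i)] $A$ is compact;
\item[(ii)] every continuous map $A\to A$ has a fixed point;
\item[(iii)] the lion wins every play of the Lion-Man game in $A$.
\end{itemize}
\end{theorem}

The longest argument in their proof is the one for (i)$\Rightarrow$(iii). It converts strong convexity into a betweenness property, and then aligns more and more limit positions of the lion by an induction over nested subsequences. Yufereva \cite{Yu} also proves capture in compact spaces under betweenness. Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} carry out the induction with error terms and obtain a rate of capture. We dispense with the induction: we take a longest segment that passes through a limit position of the lion and ends at the corresponding position of the man, and observe that one more round would lengthen it.

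Section \ref{rays} fixes the terminology and constructs a ray in every noncompact domain. Section \ref{fpp} proves (i)$\Leftrightarrow$(ii), and Section \ref{game} proves (i)$\Leftrightarrow$(iii) independently of it. The whole proof of Theorem \ref{main} consists of Lemmas \ref{ray} and \ref{cont} and Theorems \ref{thm-fpp} and \ref{thm-lion}. No result of \cite{LNP} is assumed.

We have not found an elementary proof of (i)$\Rightarrow$(ii) at full strength. As in \cite{LNP}, the difficulty of that implication is carried by a theorem of Cauty. Proposition \ref{brouwer} replaces his theorem by Brouwer's for a large class of domains. Proposition \ref{L0} shows what a replacement in general would have to achieve, and Remark \ref{hopf} records a difficulty with the outline Cauty gave of his proof. The other three implications do not depend on his work.

\section{Segments and rays in geodesic spaces}\label{rays}

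A \emph{geodesic} in a metric space $(X,d)$ is a distance-preserving map $[0,\ell]\to X$, and a \emph{geodesic ray} is a distance-preserving map $[0,\infty)\to X$. A \emph{local geodesic} is a map $[0,\ell]\to X$ that preserves distances on a neighborhood of each parameter value. Throughout, $X$ is \emph{uniquely geodesic}: exactly one geodesic leads from any point $x$ to any point $y$. Its image is written $[x,y]$. We have
\begin{equation}\label{between}
z\in[x,y]\quad\Longleftrightarrow\quad d(x,z)+d(z,y)=d(x,y),
\end{equation}
because under this equality the geodesics from $x$ to $z$ and from $z$ to $y$ concatenate to a geodesic. In particular, $z\in[x,y]$ is a closed condition on $(x,y,z)$, and it implies $[x,y]=[x,z]\cup[z,y]$.

A set $A\subseteq X$ is \emph{convex} if $[x,y]\subseteq A$ whenever $x,y\in A$. It is \emph{strongly convex} if, in addition, the geodesic from $x$ to $y$ is the only local geodesic in $A$ from $x$ to $y$. Thus every local geodesic in a strongly convex set is a geodesic.

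We use the Hopf--Rinow theorem in the following form: closed bounded subsets of a complete, locally compact geodesic space are compact \cite[Proposition I.3.7]{BH99}. The next lemma is a standard consequence (compare \cite[Theorem 2.5]{LNP}).

\begin{lemma}\label{ray}
If $X$ is complete and locally compact, then every closed, convex, noncompact set $A\subseteq X$ contains a geodesic ray.
\end{lemma}

\begin{proof}
By the Hopf--Rinow theorem $A$ is unbounded, so there are $p,x_n\in A$ with $d(p,x_n)\ge n$. Let $\gamma_n:[0,\infty)\to A$ run from $p$ along $[p,x_n]$ at unit speed and then stay at $x_n$. These maps belong to the compact product $\prod_{t\ge0}\bigl(A\cap\overline B(p,t)\bigr)$, so they have a cluster point $\gamma$. For fixed $s,t$, the closed condition $d(\gamma_n(s),\gamma_n(t))=|s-t|$ holds for all $n\ge\max\{s,t\}$. Hence it holds for $\gamma$.
\end{proof}

\section{Fixed points and compactness}\label{fpp}

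For $x,y\in X$ and $t\in[0,1]$, let $\lambda(x,y,t)$ be the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$. Then
\begin{equation}\label{equi}
\lambda(x,y,0)=x,\qquad\lambda(x,y,1)=y,\qquad\lambda(x,x,t)=x.
\end{equation}

\begin{lemma}\label{cont}
If $A$ is compact and convex, then $\lambda:A\times A\times[0,1]\to A$ is continuous.
\end{lemma}

\begin{proof}
By \eqref{between}, its graph is defined by the equations $d(x,z)=t\,d(x,y)$ and $d(z,y)=(1-t)\,d(x,y)$. A map into a compact space with closed graph is continuous.
\end{proof}

We quote the following result without proof. It is the compact contractible case of Cauty's Lefschetz theorem for uniformly locally contractible spaces; see \cite{Ca05} and the survey \cite{Ca10}.

\begin{theorem}[Cauty]\label{cauty}
A nonempty compact metric space $A$ that admits a continuous map $\lambda:A\times A\times[0,1]\to A$ satisfying \eqref{equi} has the fixed point property.
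\end{theorem}

\begin{theorem}\label{thm-fpp}
Let $X$ be complete and locally compact. A nonempty closed convex set $A\subseteq X$ is compact exactly when it has the fixed point property.
\end{theorem}

\begin{proof}
If $A$ is compact, combine Lemma \ref{cont} and Theorem \ref{cauty}. Otherwise Lemma \ref{ray} gives a ray $\gamma$ in $A$. As in \cite{LNP}, the continuous map $x\mapsto\gamma\bigl(d(\gamma(0),x)+1\bigr)$ increases the distance to $\gamma(0)$ by $1$, so it fixes no point.
\end{proof}

The rest of this section examines the role of Theorem \ref{cauty} and is not needed for Theorem \ref{main}. For the usual domains, Brouwer's theorem suffices. The conclusion below is essentially classical, as is the use of iterated interpolation to prove it; see Dugundji \cite{Du65}, Himmelberg \cite{Hi65} and, for covering conditions like (a), Haver \cite{Ha74}.

\begin{proposition}\label{brouwer}
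Let $A$ be nonempty, compact and convex, and assume one of the following:
\begin{itemize}
\item[(a)] for each $\eps>0$ there is a finite open cover $(U_i)$ of $A$ with $\sum_{i:\,x\in U_i}\diam U_i\le\eps$ for all $x\in A$;
\item[(b)] every point of $A$ has arbitrarily small convex neighborhoods in $A$.
\end{itemize}
Then $A$ has the fixed point property.
\end{proposition}

\begin{proof}
Fix $\eps>0$ and cover $A$ by nonempty open sets $U_1,\dots,U_n$ as follows. In case (a), take the given cover. In case (b), the Lebesgue number lemma gives $\delta>0$ such that every closed $\delta$-ball of $A$ lies in a convex set of diameter at most $\eps$, and we take $\diam U_i\le\delta$.

Choose $a_i\in U_i$. Dividing a subordinate partition of unity by its pointwise maximum gives a continuous $u:A\to[0,1]^n$ such that $u_i$ vanishes outside $U_i$ and $\max_i u_i=1$ everywhere. For $t\in[0,1]^n$ put
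\[
y_0=a_1,\qquad y_i=\lambda(y_{i-1},a_i,t_i)\quad(1\le i\le n),\qquad\varphi(t)=y_n.
\]
The map $\varphi$ is continuous by Lemma \ref{cont}. We claim that
\begin{equation}\label{approx}
d(\varphi(u(x)),x)\le2\eps\qquad(x\in A).
\end{equation}
Let $t=u(x)$ and choose $k$ with $t_k=1$. Then $y_k=a_k$ and $x\in U_k$. For $i>k$, we have $y_i=y_{i-1}$ unless $x\in U_i$. In case (b), the points $y_k,\dots,y_n$ therefore stay in any convex set containing the closed $\delta$-ball of $A$ about $x$, which gives \eqref{approx}. In case (a), we have $d(y_k,x)\le\diam U_k$, and each later step with $x\in U_i$ satisfies
\[
d(y_i,x)\le d(y_i,a_i)+d(a_i,x)\le d(y_{i-1},a_i)+d(a_i,x)\le d(y_{i-1},x)+2\diam U_i.
\]
Summing gives \eqref{approx}.

Now let $f:A\to A$ be continuous. By Brouwer's theorem, $u\circ f\circ\varphi$ fixes some $t\in[0,1]^n$. The point $y=\varphi(t)$ satisfies $y=\varphi(u(f(y)))$, so $d(y,f(y))\le2\eps$. Since $\eps$ is arbitrary and $A$ is compact, $f$ has a fixed point.
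\end{proof}

Condition (a) holds if $A$ has finite covering dimension $m$: take a cover of multiplicity at most $m+1$ and mesh at most $\eps/(m+1)$. Condition (b) holds if small balls are convex, as they are in Busemann spaces and in CAT$(\kappa)$ spaces. For all these domains, Theorem \ref{main} is thus proved here without Theorem \ref{cauty}.

One might hope that strong convexity makes the general case equally easy. The next result shows what stands in the way. Let $L_0$ be the space of real measurable functions on $[0,1]$, modulo equality almost everywhere, with the topology of convergence in measure.

\begin{proposition}\label{L0}
Every compact set $K\subseteq L_0$ that is convex in the linear sense has a compatible metric in which it is uniquely geodesic and strongly convex.
\end{proposition}

\begin{proof}
For $v,w\in\R^2$, let $\rho(v,w)$ be the angle between $(v,1)$ and $(w,1)$ in $\R^3$. This is the metric of an open hemisphere under central projection. It is bounded, it induces the usual topology, and its triangle inequality is an equality exactly when the middle point lies on the straight segment between the other two. Define
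\[
d(x,y)=\int_0^1\!\!\int_0^1\rho\bigl((x(s),x(t)),(y(s),y(t))\bigr)\,ds\,dt.
\]
This is a metric on $K$. Passing to almost everywhere convergent subsequences shows that it induces convergence in measure.

Let $x\ne y$. The equality $d(x,z)+d(z,y)=d(x,y)$ holds exactly when, for almost every $(s,t)$, there is $\theta\in[0,1]$ with
\[
z(s)-x(s)=\theta\,(y(s)-x(s)),\qquad z(t)-x(t)=\theta\,(y(t)-x(t)).
\]
In that case Fubini's theorem gives an $s$ with $y(s)\ne x(s)$ for which the condition holds for almost every $t$. The first equation then determines $\theta$, and the second gives $z=(1-\theta)x+\theta y$. Conversely, every such $z$ satisfies the equality. So $d$ is additive along straight segments, and these segments, parametrized by distance, are the only geodesics.

A nonconstant local geodesic consists of finitely many straight pieces, each overlapping the next on a nontrivial interval. It therefore runs monotonically along one line, and is a geodesic by additivity.
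\end{proof}

Taking $X=A=K$, we see that (i)$\Rightarrow$(ii) gives the fixed point property for every nonempty compact convex subset of $L_0$, and hence of $L_p$ for $0<p<1$. This is Schauder's problem for the basic spaces that are not locally convex (see \cite[Problem 54]{DSZ} for its history). We know no treatment of that case independent of Cauty's work.

\begin{remark}\label{hopf}
The outline in \cite[Section 2]{Ca10} did not lead us to a direct proof, for a reason that a reader relying on Theorem \ref{cauty} should know. It considers a finite complex $K$ with cells $c_j$, ordered by inclusion, and connected complexes $Q_j$ that increase with $j$. With new vertices $v_j$, it forms the union $\Pi_j$ of the cones $v_{j'}*Q_{j'}$ for $j'\le j$ and the joins $[v_{j''},v_{j'}]*Q_{j''}$ for $j''<j'\le j$. The key step is an augmentation-preserving chain map $\vartheta$ from $K$ to $P=\bigcup_j\Pi_j$ that carries $c_j$ into $\Pi_j$.

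Connectedness of the $Q_j$ is not enough for such a map to exist over $\mathbb Q$. Triangulate $K=\mathbb{CP}^3$ so finely that no simplex contains two orthogonal lines, and let $Q_j\subseteq S^7$ be the preimage of $c_j$ under the Hopf map. Extend the Hopf map linearly along joins to $\pi:P\to K$, sending $v_j$ to the barycenter of $c_j$. Then $\pi(\Pi_j)\subseteq c_j$. If $\vartheta$ existed, $\pi_\#\vartheta$ would induce the identity in homology by acyclic carriers, so $\pi^*$ would be injective in rational cohomology.

On the other hand, replace each $v_j$ by a chosen point of $Q_j$. The join coordinates then assign to each $q\in P$, continuously, a probability measure $\mu_q$ on $S^7$ with at most three atoms. For $k=1,2,3$, the function $w\mapsto\int\langle w,z\rangle^k\,d\mu_q(z)$ on the line $\pi(q)$ defines a section of $\pi^*\mathcal O(k)$. For $w\ne0$, the numbers $\langle w,z\rangle$ at the atoms are nonzero, so by Vandermonde's determinant the three sections have no common zero. Hence $\pi^*$ kills the Euler class of $\mathcal O(1)\oplus\mathcal O(2)\oplus\mathcal O(3)$, which is six times a generator of $H^6(\mathbb{CP}^3;\mathbb Z)$. This contradicts injectivity.

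The example concerns the outline only and does not contradict the statement of Theorem \ref{cauty}. The full definition of $\vartheta$ is in \cite{Ca05}, which we have not examined.
\end{remark}

\section{The lion's victory and compactness}\label{game}

Two observations below come from \cite{LNP}: limit positions of the players give equality in the triangle inequality, and overlapping segments form a local geodesic. The new ingredient is the extremal choice, thanks to which each observation is needed only once.

\begin{theorem}\label{thm-lion}
Let $X$ be complete and locally compact, let $A\subseteq X$ be nonempty, closed and strongly convex, and let $D>0$. The lion wins every play in $A$ with step $D$ exactly when $A$ is compact.
\end{theorem}

\begin{proof}
If $A$ is not compact, take a ray $\gamma$ from Lemma \ref{ray}. Then $L_i=\gamma(iD)$ and $M_i=\gamma((i+2)D)$ form a play with $d(L_{i+1},M_i)=D$ for all $i$, which the lion loses.

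Let $A$ be compact and consider any play. Put
\[
r_i=d(L_{i+1},M_i)=\max\{d(L_i,M_i)-D,\,0\}.
\]
Since $d(L_{i+1},M_{i+1})\le r_i+D$, the sequence $(r_i)$ is nonincreasing. Suppose that its limit $r$ is positive. Then every step of the lion has length $D$, and $d(L_i,M_i)\to D+r$.

Let $\Omega\subseteq A\times A$ be the nonempty compact set of cluster points of the sequence $(L_i,M_i)$. The set
\[
S=\{(p,l,m):\ p\in A,\ (l,m)\in\Omega,\ l\in[p,m]\}
\]
is compact by \eqref{between}, and it is nonempty because $p=l$ is allowed. \emph{Choose $(p,l,m)\in S$ with $d(p,m)$ as large as possible.}

Along a suitable subsequence, $(L_i,M_i)\to(l,m)$ and $(L_{i+1},M_{i+1})$ converges to some $(l',m')\in\Omega$. In the limit,
\[
d(l,l')=D,\qquad d(l',m)=r,\qquad d(m,m')\le D,\qquad d(l,m)=d(l',m')=D+r.
\]
The triangle inequality forces $d(m,m')=D$, and \eqref{between} gives $l'\in[l,m]\subseteq[p,m]$ and $m\in[l',m']$.

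Follow $[p,m]$ and then $[m,m']$ at unit speed. This path is a local geodesic in $A$, because the junction $m$ is an interior point of its geodesic portion $[l',m']$. By strong convexity the path is a geodesic. Hence $l'\in[p,m']$ and $d(p,m')=d(p,m)+D$. So $(p,l',m')\in S$, which contradicts maximality. Therefore $r=0$ and the lion wins.
\end{proof}

Theorems \ref{thm-fpp} and \ref{thm-lion} together give Theorem \ref{main}. The extremal argument does not say how soon the lion comes close to the man; explicit bounds are given in \cite{KLN}.

\end{document}
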